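\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{Tensored Momentum and the Tight Tradeoff\\ Between Optimizer Memory and Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-efficient optimizers shrink second-moment accumulators by orders of magnitude, but a momentum buffer still takes as much room as the model. We determine the cost of shrinking it too. On high-dimensional noisy quadratics of low effective rank, the best error after $T$ steps with $d/k$ bits of optimizer state is
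$\tilde\Theta\big(\sigma/\sqrt T+(k\sigma^2)^{1/3}/T\big)$.
This holds for every compression ratio $1\le k\le T$ and every noise level $k^{1/4}T^{-3/2}\le\sigma\le1$. As a consequence, the largest batch size at which $N$ samples can be used efficiently is $\tilde\Theta(N^{3/4}/\sqrt k)$ for $k\le\sqrt N$, which covers the whole range between accelerated methods and plain SGD. The upper bound comes from \emph{tensored momentum}, a method that stores only signed slice sums of the velocity. The lower bound holds for arbitrary update rules driven by the gradient and the state, with weight decay and projection allowed.
\end{abstract}

\section{Introduction}

An optimizer such as Adam keeps two vectors as large as the model: a second-moment accumulator and a momentum buffer. The accumulator can be made very small. Chen et al.~\cite{et} reshape the gradient into a tensor of arbitrary order and keep only slice sums of its squares, a technique they call extreme tensoring. They note that the savings are lost once momentum is switched on, and they train without it. This choice limits parallelism. On smooth convex problems with $N$ samples, SGD keeps the optimal statistical error up to batch size $\sqrt N$~\cite{dekel}, while accelerated methods keep it up to $N^{3/4}$~\cite{lan,cotter}.

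We ask what lies between these endpoints. If the optimizer state is $k$ times smaller than the model, how much acceleration is left? The answer is that compression by a factor $k$ divides the usable batch size by $\sqrt k$, until it reaches that of SGD, and costs only logarithmic factors in samples. This follows from matching upper and lower bounds on the convergence rate in the noisy quadratic model, a standard testbed for batch-size effects~\cite{nqm}.

For the upper bound, we carry slice sums over from second moments to first moments. Each gradient is written into the weights in full, and the compressed state is used only to delay its effect. For the lower bound, we show that no encoding of the state can delay gradients for longer. The proof continues a run of the optimizer to complex values of the curvature, where Jensen's formula limits how often it can take a long step.

\subsection{Related work}

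Adafactor~\cite{adafactor}, SM3~\cite{sm3} and extreme tensoring~\cite{et} compress second moments. The effect of momentum on the critical batch size has been measured~\cite{shallue} and analyzed for particular methods with uncompressed buffers~\cite{nqm,morwani,wang}.

\textbf{Compressed momentum.} The closest algorithms are the count-sketch optimizers of Spring et al.~\cite{spring} and FetchSGD~\cite{fetch}, and our signed slice sums are a count sketch~\cite{ccf}. Those methods move the weights along a vector decoded from the sketch, and their guarantees are unaccelerated. Our update withdraws every decoded vector that it adds.

\textbf{Acceleration without momentum.} Long steps accelerate gradient descent with no state, fully on quadratics~\cite{fractal} and partly on smooth convex functions~\cite{silver}. Lower bounds for predetermined schedules appear in~\cite{machen,jeong}. Under noise, long steps can be paired with larger batches~\cite{samplecost}; in our accounting, averaging several oracle answers requires a buffer. The lower bound of~\cite{unknown} for scalar stepsizes uses one nearly flat direction together with others that restrict the steps, as does ours.

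\textbf{Memory lower bounds.} Memory--query tradeoffs~\cite{ws19,marsden,menart} concern nonsmooth problems at high accuracy, with total memory between $d$ and $d^2$. Our regime is auxiliary memory below $d$. We borrow random rotations from oracle lower bounds~\cite{ws16}. Averaging a logarithmic growth rate over a complex circle is an idea of Herman~\cite{herman}.

\paragraph{Our contributions:}
\begin{itemize}
\item We introduce tensored momentum and prove accelerated rates for it at a selectable compression ratio.
\item We prove a matching lower bound for all optimizers with the same amount of state. It loses only a factor $\log^2(2k)$, so it is informative even at constant compression ratios.
\item We deduce the critical batch size at every memory budget up to $d$ bits, within logarithmic factors.
\end{itemize}

\section{Preliminaries}

\subsection{Stochastic optimization with bounded state}

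We minimize over the Euclidean ball $\mathcal K\subset\R^d$ of radius $4$. The class $\mathcal Q(\sigma)$ consists of the problems
\[
f(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad 0\preceq H\preceq I,\quad \Tr H\le d^{1/4},\quad \|x^*\|\le1,
\]
with oracle $g_t=\nabla f(x_t)+\xi_t$. The $\xi_t$ are i.i.d.\ centered Gaussian vectors with arbitrary covariance and $\E\|\xi_t\|^2\le\sigma^2$. Lower bounds for this class also hold for all smooth convex problems.

\begin{definition}\label{def:opt}
An \emph{$S$-bit optimizer} is a sequence of measurable maps $\Phi_t:\{0,1\}^S\times\R^d\to\{0,1\}^S\times\R^d$, which may be drawn at random before the run. From $x_1=0$ and a fixed state $\mu_1$, it computes
\[
(\mu_{t+1},\Delta_t)=\Phi_t(\mu_t,g_t),\qquad x_{t+1}=\alpha_tx_t+\eta_t\Delta_t .
\]
The scalars $\alpha_t\in[0,1]$ and $\eta_t\in\R$ may be any functions of the history so far that keep $x_{t+1}\in\mathcal K$.
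\end{definition}

The scalars cover learning rates, weight decay and projection onto $\mathcal K$. Computation within a step is unrestricted, so the definition includes tensor-product, sign-based, low-rank and quantized methods. Anything other than $x_t$ that survives a step, including a gradient accumulator, counts toward $S$. The maps $\Phi_t$ do not read $x_t$, since real-valued weights could otherwise hide unlimited state in their digits.

Let $\varepsilon^*(T,\sigma,S)$ be the infimum of all $\varepsilon$ such that some optimizer with at most $S$ bits attains $f(x_{T+1})\le\varepsilon$, with probability at least $2/3$, on every problem in $\mathcal Q(\sigma)$. Throughout, $T\ge2$ and $d\ge T^{C_0}$ for a sufficiently large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log T$.

We use three standard estimates~\cite{vershynin,ds}, valid for $\theta\ge1$.
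\begin{enumerate}
\item[(F1)] A centered Gaussian vector $G$ has $\|G\|^2\le C\theta\,\E\|G\|^2$ with probability at least $1-e^{-\theta}$.
\item[(F2)] The projection of a unit vector in $\R^D$ onto a uniformly random $q$-dimensional subspace has length at most $C\sqrt{(q+\theta)/D}$ with probability at least $1-e^{-\theta}$.
\item[(F3)] A $T\times D$ standard Gaussian matrix, $D\ge T$, has least singular value at least $\sqrt D-\sqrt T-\theta$ with probability at least $1-e^{-\theta^2/2}$.
\end{enumerate}

\subsection{Tensor indices and signed slice sums}

Square brackets denote coordinates. Following~\cite{et}, a tensor index is an arbitrary relabeling of the coordinates as entries of a table. We use a uniformly random index into a table with $\lceil d/\kappa\rceil$ rows of length $\kappa$, the last possibly shorter. Each coordinate also receives an independent random sign. Let $\Pi v$ be the vector of signed row sums of $v$, and put $Q=I-\Pi^\top\Pi$. For fixed $a,b\in\R^d$,
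\begin{equation}\label{eq:sketch}
\|\Pi\|^2\le\kappa,\qquad \E\,(a^\top Qb)^2\le\frac{\kappa}{d}\sum_{i<j}\big(a[i]b[j]+a[j]b[i]\big)^2\le\frac{2\kappa}{d}\|a\|^2\|b\|^2 .
\end{equation}
Indeed, $Q$ has zero diagonal, the sign products of distinct pairs are uncorrelated, and two coordinates share a row with probability at most $\kappa/d$.

\section{Momentum by tensoring}

The method emulates the classical Chebyshev iteration, restarted in blocks. A block of length $n$ starts at a point $y_0$ with velocity $v_0=0$ and performs
\begin{equation}\label{eq:cheb}
v_{j+1}=v_j-\hat g_j,\qquad y_{j+1}=y_j+v_{j+1}\qquad(0\le j<n),
\end{equation}
where $\hat g_0=g_0$ and $\hat g_j=2g_j$ for $j\ge1$. Algorithm~\ref{alg} stores neither $y_j$ nor $v_j$. It keeps only $\mu_j\approx\Pi v_j$. The function $\mathrm{round}$ returns the nearest point of a fixed $\tau$-net of the unit ball of $\R^{\lceil d/\kappa\rceil}$, where $\tau=(10T)^{-10}$. A point of such a net takes $O(\lceil d/\kappa\rceil\log T)$ bits.

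\begin{algorithm}
\caption{SGD with tensored momentum}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} step budget $T$, row length $\kappa$, horizon $m$ (a power of two)
\State Draw $\Pi$; set $x:=0$ and $R:=\lfloor T/(4m)\rfloor$
\For{each stage $h=1,2,4,\ldots,m$, and each of $R$ cycles in that stage}
  \For{each block length $n=h,h/2,\ldots,1$}
    \State Reset: $\mu:=0$
    \For{$j=0,\ldots,n-1$}
      \State Query $g$ at $x$; set $\hat g:=g$ if $j=0$, and $\hat g:=2g$ otherwise
      \State Update slice sums: $\mu':=\mathrm{round}(\mu-\Pi\hat g)$
      \State $x\leftarrow\mathrm{Proj}_{\mathcal K}\big(x-(n-j)\hat g+(n-j)\Pi^\top\mu-(n-j-1)\Pi^\top\mu'\big)$, \quad $\mu\leftarrow\mu'$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Some remarks on the algorithm:
\begin{itemize}
\item It takes at most $4Rm\le T$ steps and then stays put. For $\kappa=1$ it is~\eqref{eq:cheb}, up to rounding and projection.
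\item The point $y_j+(n-j)v_j$ is where the block would end if no more gradients arrived. It changes by $-(n-j)\hat g_j$ at step $j$, so it needs no state. As long as the projection is inactive, it follows that
\begin{equation}\label{eq:inv}
x_j=y_j+(n-j)(v_j-\Pi^\top\mu_j).
\end{equation}
\item The discrepancy in~\eqref{eq:inv} is about $(n-j)Qv_j$. It vanishes at the end of each block, and a Hessian of small trace barely sees it. Its length is of order $\sqrt\kappa\,n\|v_j\|$, and keeping it inside $\mathcal K$ is what limits the horizon.
\end{itemize}

\section{Convergence analysis}

\subsection{Statement and discussion of the bounds}

\begin{theorem}\label{thm:main}
For $1\le k\le T$ and $k^{1/4}T^{-3/2}\le\sigma\le1$,
\[
\varepsilon^*(T,\sigma,d/k)=\tilde\Theta\left(\frac{\sigma}{\sqrt T}+\frac{(k\sigma^2)^{1/3}}{T}\right).
\]
\end{theorem}

The first term is statistical. The second is the cost of compression, and it dominates when $\sigma<kT^{-3/2}$. Both halves of the theorem hold on wider ranges.

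\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le\kappa\le T^2$ be an integer and let $\sigma\le1$. For a small absolute constant $c_1$, put
\[
\bar m=c_1\min\big\{T/\sqrt\kappa,\ (\kappa\sigma^2\log T)^{-1/3},\ (\sigma^2T\log T)^{-1/2}\big\}.
\]
Run Algorithm~\ref{alg} with the largest power of two $m\le\bar m$, or constant-step SGD if $\bar m<1$. On every problem in $\mathcal Q(\sigma)$, with probability at least $2/3$,
\[
f(x_{T+1})\le\frac{C}{T\bar m}\le C\sqrt{\log T}\left(\frac{\sqrt\kappa}{T^2}+\frac{(\kappa\sigma^2)^{1/3}}{T}+\frac{\sigma}{\sqrt T}\right).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le k\le T$ and $T^{-3}\le k\sigma^2\le1$. For every optimizer with $S\le d/k$ bits there is a problem in $\mathcal Q(\sigma)$ on which, with probability at least $0.9$, every convex combination $x$ of $x_1,\ldots,x_{T+1}$ satisfies
\[
f(x)\ge c\min\left\{\frac{(k\sigma^2)^{1/3}}{T\log^2(2k)},\ k^{1/6}\sigma^{4/3}\right\}.
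\]
This remains true if $\alpha_t$ and $\eta_t$ are chosen with full knowledge of $f$.
\end{theorem}

At $\sigma=T^{-3/2}$, unrestricted methods reach error $O(T^{-2})$~\cite{lan}, whereas Theorem~\ref{thm:lower} gives $\Omega(k^{1/6}T^{-2})$. Matching the optimal rate within a constant therefore takes $\Omega(d)$ bits.

Now split $N$ samples of unit variance into $T$ batches of size $B$, so that $N=BT$ and $\sigma^2=1/B$.

\begin{corollary}[Critical batch size]\label{cor:batch}
Let $1\le k\le\sqrt N$ and $B\le N^{3/4}$. With $d/k$ bits of state, error $\tilde O(N^{-1/2})$ is attainable whenever $B\le N^{3/4}/\sqrt k$. Conversely, if error $AN^{-1/2}$ is attainable for some $A\ge1$, then
\[
B\le(CA\log^2N)^6\,N^{3/4}/\sqrt k .
\]
\end{corollary}

At $k=\sqrt N$ this is the batch size of SGD, which needs no state. The corollary thus settles all smaller budgets as well.

\subsection{Proof of the upper bound}

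Let $(\bar y,\bar v)$ be the \emph{ideal process}. It follows~\eqref{eq:cheb} with the same blocks and noise as Algorithm~\ref{alg}, but evaluates gradients at $\bar y_j$. It is independent of $\Pi$.

\begin{lemma}\label{lem:ideal}
If $\bar m\ge1$, the final ideal iterate has $\E f(\bar y)\le C/(Tm)$. With probability at least $0.99$, at every step of every block,
\[
\|\bar y_j\|\le3\qquad\text{and}\qquad(n-j)\|\bar v_j\|\le1/(4\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
Fix a vector of an orthonormal eigenbasis of $H$. Write its eigenvalue as $\lambda=1-\cos\phi$ with $\phi\in[0,\pi/2]$, so that $\lambda\le\sin^2\phi\le\phi^2\le C\lambda$. Let $\sigma_\lambda^2$ be the noise variance along this vector. Within a block, the corresponding coordinate of $\bar y_j-x^*$ is
\begin{equation}\label{eq:sol}
e_j=\cos(j\phi)\,e_0-\sum_{i<j}\frac{\sin((j-i)\phi)}{\sin\phi}\,\hat\xi_i ,
\end{equation}
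where $\hat\xi_0=\xi_0$ and $\hat\xi_i=2\xi_i$ otherwise. A cycle of stage $h$ multiplies the mean by
$P_h=\cos\phi\,\cos2\phi\cdots\cos h\phi=\sin(2h\phi)/(2h\sin\phi)$. With $\omega_h=\min\{1,h^2\lambda\}$, we have
\begin{equation}\label{eq:P}
P_h^2\le1-c\,\omega_h,\qquad h^2\lambda P_h^2\le1 .
\end{equation}
For the first inequality, use the factor $\cos h\phi$ if $h\phi\le\pi/2$. Otherwise one of the factors has its angle in $(\pi/4,\pi/2]$.

\emph{Means.} Treating small and large $h^2\lambda$ separately, \eqref{eq:P} gives
\[
\lambda P_m^{2R}\le\frac{C}{Rm^2},\qquad h^2\lambda\,\omega_hP_{h/2}^{2R}\le\frac C{R^2}\quad(h\ge2).
\]
The first bound gives $f(\E\bar y)\le C/(Tm)$ at the end of the run. Since $|\cos j\phi-\cos(j-1)\phi|^2\le C\lambda\omega_h$ for $j\le h$, the second gives $h\|\E\bar v_j\|\le C/R$ in every stage $h\ge2$. In stage $1$, $(n-j)\bar v_j$ is always zero. Also $\|\E\bar y_j-x^*\|\le1$ throughout.

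\emph{Variances.} By~\eqref{eq:sol}, a cycle or part of a cycle adds at most $8h\omega_h\sigma_\lambda^2$ to $\lambda\operatorname{Var}(e)$. A full cycle multiplies the previous value by $P_h^2$. Hence, by induction, $\lambda\operatorname{Var}(e)\le Ch\sigma_\lambda^2$ at all block boundaries. The final noise contribution to $\E f$ is therefore at most $Cm\sigma^2\le C/(Tm)$.

In $e_j-e_{j-1}$, the coefficient of $e_0$ has modulus at most $\phi$, and that of each $\hat\xi_i$ has modulus at most $1/\cos(\phi/2)\le\sqrt2$. So $\bar v_j$ has total variance at most $Cm\sigma^2$. Each noise vector enters $\bar y_j$ with gain at most $2m$, so $\bar y_j$ has total variance at most $4Tm^2\sigma^2$. By (F1) and a union bound, with probability at least $0.99$ every step satisfies
\[
\|\bar y_j\|\le2+Cm\sigma\sqrt{T\log T},\qquad(n-j)\|\bar v_j\|\le Cm/T+C\sqrt{m^3\sigma^2\log T}.
\]
The claim follows when $c_1$ is small enough.
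\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $\bar m\ge1$, and assume the event of Lemma~\ref{lem:ideal}. By~\eqref{eq:sketch},
\[
\E\|H^{1/2}QH^{1/2}\|_F^2\le\frac{2\kappa}{d}(\Tr H)^2,\qquad\E\|H^{1/2}Qv\|^2\le\frac{2\kappa}d\Tr H\,\|v\|^2
\]
for fixed $v$. Since $\Tr H\le d^{1/4}$ and $d\ge T^{C_0}$, Markov's inequality shows that with probability at least $0.99$, for all ideal velocities $\bar v$,
\[
\|H^{1/2}QH^{1/2}\|\le\tau,\qquad\|H^{1/2}Q\bar v\|\le\tau\|\bar v\|,\qquad\|\Pi\bar v\|^2\le2\|\bar v\|^2 .
\]

Let $(y,v)$ follow~\eqref{eq:cheb} with the gradients actually received. We show by induction over the steps that the projection is inactive and that $\|H^{1/2}(x-y)\|\le3T^3\tau$.

The process $(y,v)$ is the ideal process with additional noise $H(x-y)$. By~\eqref{eq:sol}, noise affects later positions and velocities through polynomials in $H$ of norm at most $4T$. By the induction hypothesis, $y_j-\bar y_j$ and $v_j-\bar v_j$ thus both have the form $H^{1/2}w$ with $\|w\|\le12T^5\tau$. In particular $\|\Pi v_j\|\le1/2$ for $j<n$. The rounding then stays in range, and $\|\mu_j-\Pi v_j\|\le T\tau$. By~\eqref{eq:inv}, before projection,
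\[
x_j-y_j=(n-j)\big(Q\bar v_j+Q(v_j-\bar v_j)-\Pi^\top(\mu_j-\Pi v_j)\big).
\]
Using $\|\Pi\|\le T$ and $\|Q\|\le T^2$, we obtain
\begin{align*}
\|H^{1/2}(x_j-y_j)\|&\le T(\tau+12T^5\tau^2+T^2\tau)\le3T^3\tau,\\
\|x_j\|&\le3+\frac{1+\sqrt{2\kappa}}{4\sqrt\kappa}+25T^8\tau<4 .
\end{align*}
This completes the induction. At the end $x=y$, so $f(x)\le2f(\bar y)+T^{-2}$. Lemma~\ref{lem:ideal} and Markov's inequality give the bound.

If $\bar m<1$, use the step $\eta=\min\{1,c_1/(\sigma\sqrt{T\log T})\}$. The unprojected SGD iterates have mean within distance $1$ of $x^*$ and total variance at most $T\eta^2\sigma^2$. By (F1) they stay in $\mathcal K$ with probability at least $0.99$. Their final expected loss is at most $C/(\eta T)+C\eta\sigma^2\le C/(T\bar m)$.
\end{proof}

\subsection{Proof of the lower bound}

Set $\delta=k^{-1/2}$, $\ell=\log(2k)$ and $n=\lceil(k\sigma^2)^{-1/3}\rceil$. Then
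\begin{equation}\label{eq:scale}
1\le n\le T,\qquad n^{3/2}/3\le\delta/\sigma\le n^{3/2}.
\end{equation}
We will show that the optimizer does little better than momentum with horizon $n$. The first lemma chooses the spectrum of the hard problem.

\begin{lemma}\label{lem:quad}
There are at most $3n$ points $\lambda_j\in[0,1]$, with weights $\nu_j\ge1/(4n^2)$ summing to one and with $(\lambda_0,\nu_0)=(0,1/3)$, such that every vector-valued polynomial $P$ of degree at most $n$ satisfies
\[
\|P(\lambda)\|^2\le C\sum_j\nu_j\|P(\lambda_j)\|^2\qquad\text{for all complex }|\lambda|\le1/(100n^2).
\]
\end{lemma}

\begin{proof}
Let $F(z)=1+z+\dots+z^{n-1}$ and $\lambda(z)=(2-z-z^{-1})/4$. For the $3n$-th roots of unity $z_j$, with $z_0=1$, put $\lambda_j=\lambda(z_j)$ and $\nu_j=|F(z_j)|^2/(3n^2)$. The weights sum to one by Parseval's identity. Since $z_j^n$ is a cube root of unity, $|F(z_j)|$ is either zero or at least $\sqrt3/2$. Discard the points of weight zero.

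The polynomial $G(z)=z^nF(z)P(\lambda(z))$ has degree below $3n$. By Parseval again, its coefficients have total squared norm $n\sum_j\nu_j\|P(\lambda_j)\|^2$. Any $\lambda$ in the stated disc equals $\lambda(z)$ for some $z=e^{i\theta}$ with complex $|\theta|\le1/(4n)$. At such a point $|z^nF(z)|\ge n/4$, and $|z^l|\le e^{3/4}$ for $0\le l<3n$. Apply Cauchy--Schwarz to $G(z)$.
\end{proof}

\paragraph{The hard problem.} Let $\R^r$ consist of one \emph{signal} coordinate, indexed by $0$, and a group of $400T$ coordinates for each $\lambda_j$. Let $\Lambda$ be diagonal, with value $\lambda_j$ on group $j$ and signal value
\[
\gamma=c_2\min\{1/(Tn\ell^2),\ \sigma/\sqrt n\}.
\]
The constants $C$ below do not depend on $c_2$. We choose $c_2$ small, and then $C_0$ large.

Let $\zeta_t\in\R^r$ have independent centered Gaussian coordinates, of variance $1/d$ on the signal and $\nu_j\sigma^2/(800T)$ on group $j$. All these variances are at least $1/d$, and their sum is at most $\sigma^2$. For a uniformly random isometry $U:\R^r\to\R^d$, set
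\[
H=U\Lambda U^\top,\qquad x^*=U\be_0,\qquad\xi_t=U\zeta_t .
\]
This problem lies in $\mathcal Q(\sigma)$, since $r=O(T^2)$. In this subsection we write $y_t=U^\top x_t$. Then $g_t=U\mathbf c_t$, where $\mathbf c_t=\Lambda(y_t-\be_0)+\zeta_t$. Our goal is to show that $y_t[0]\le1/2$ for all $t$. We condition on the maps $\Phi_t$, and write $\alpha_{s:t}=\alpha_s\cdots\alpha_{t-1}$.

The memory bound is used only in the next lemma.

\begin{lemma}\label{lem:window}
With probability at least $0.95$, for all $1\le s<t\le T+1$,
\[
\operatorname{dist}\big(y_t-\alpha_{s:t}y_s,\ \spn(\mathbf c_s,\ldots,\mathbf c_{t-1})\big)\le C\delta .
\]
For $s=1$ the distance is at most $Cd^{-1/4}$.
\end{lemma}

\begin{proof}
First let $\mathbf c_1,\ldots,\mathbf c_T$ be arbitrary fixed vectors. Fix $s<t$ and a state $\mu$, and let $E=\spn(\mathbf c_s,\ldots,\mathbf c_{t-1})$. Run $\Phi_s,\ldots,\Phi_{t-1}$ from $\mu$ on the inputs $U\mathbf c_s,\ldots,U\mathbf c_{t-1}$. Let $L$ be the span of the directions $\Delta$ that they produce.

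Conditioning on $U|_E$ fixes $L$. It leaves $U|_{E^\perp}$ a uniformly random isometry into $(UE)^\perp$, a space of dimension at least $d/2$. Apply (F2) with $\theta=S+2\sqrt d$ to a $1/2$-net of the unit sphere of $L$, which needs at most $5^T$ points. Take a union bound over the intervals and the $2^S$ states. Outside an event of probability $e^{-\sqrt d}$,
\begin{equation}\label{eq:L}
\operatorname{dist}(U^\top w,E)\le C\sqrt{(S+\sqrt d)/d}\;\|w\|\qquad\text{for all }s,t,\mu\text{ and }w\in L .
\end{equation}
For $s=1$ only one state is possible, so we may replace $S$ by $0$ there.

In the actual run the $\mathbf c_t$ depend on $U$. Given $U$ and the past, however, $\mathbf c_t$ is Gaussian with covariance at least $I/d$. The joint density of $(\mathbf c_1,\ldots,\mathbf c_T)$ given $U$ is therefore at most $d^{rT/2}$. With probability at least $0.99$, all coordinates of these vectors lie in $[-d,d]$. By Fubini's theorem, \eqref{eq:L} fails for the actual sequence with probability at most
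\[
0.01+d^{rT/2}(2d)^{rT}e^{-\sqrt d}\le0.05 .
\]
Finally, take $\mu=\mu_s$ and $w=x_t-\alpha_{s:t}x_s$. This vector lies in $L$ however the scalars were chosen, and $\|w\|\le8$.
\end{proof}

Let $\hat y_t=\sum_{i<t}a_{ti}\mathbf c_i$ be the projection of $y_t$ onto $\spn(\mathbf c_1,\ldots,\mathbf c_{t-1})$. On the event of Lemma~\ref{lem:window}, $\|y_t-\hat y_t\|\le Cd^{-1/4}$, so that lemma also holds with $\hat y$ in place of $y$.

We now continue the run to complex curvatures. Informally, $J_\lambda\hat y_t$ below lists the responses of iterate $t$ to the recent noise vectors, along a direction of curvature $\lambda$.

\begin{lemma}\label{lem:cont}
On the event of Lemma~\ref{lem:window}, the following hold outside a further event of probability $0.05$.
\begin{enumerate}
\item[(a)] $|\mathbf c_t[0]-\gamma(\hat y_t[0]-1)|\le\gamma\delta$ for all $t$. In particular $|\mathbf c_t[0]|\le6\gamma$.
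\item[(b)] If $u=\sum_iv_i\mathbf c_i$, then $\|v\|\le C\|u\|/\sigma$. In particular $|u[0]|\le C\gamma\sqrt T\|u\|/\sigma$.
\item[(c)] Let $W$ be an interval of at most $n$ steps, and let $|\lambda|\le1/(100n^2)$. There is a linear map
$J_\lambda:\spn(\mathbf c_i:i\le\max W)\to\mathbb C^W$, polynomial in $\lambda$ and of norm at most $C/\sigma$, such that
\[
J_\lambda\mathbf c_i=\be_i+\lambda J_\lambda\hat y_i\qquad(i\in W).
\]
Moreover, $J_\lambda\hat y_t$ is supported on coordinates before $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability at least $0.99$, $|\zeta_t[0]|\le d^{-1/4}$ for all $t$. This gives (a), since $\gamma\delta$ is at least an inverse polynomial in $T$.

Let $\mathbf A=(a_{ti})_{t,i\le T}$, which is strictly lower triangular. Let $\mathbf C_j$ be the matrix whose row $t$ is the part of $\mathbf c_t$ in group $j$. Then $(I-\lambda_j\mathbf A)\mathbf C_j=\mathbf N_j$, where row $t$ of $\mathbf N_j$ is the part of $\zeta_t+\lambda_j(y_t-\hat y_t)$ in that group. Apply (F3) with $\theta=4\sqrt T$ to the noise. With probability at least $0.99$, for every $j$ the least singular value of $\mathbf N_j$ is at least
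$0.53\,\sigma\sqrt{\nu_j}-C\sqrt Td^{-1/4}\ge\sigma\sqrt{\nu_j}/2$. Thus, for all $v\in\R^T$,
\begin{equation}\label{eq:gram}
\Big\|\sum_iv_i\mathbf c_i\Big\|^2\ge\frac{\sigma^2}4\sum_j\nu_j\big\|v^\top(I-\lambda_j\mathbf A)^{-1}\big\|^2 .
\end{equation}
This step does not require $\mathbf A$ to be independent of the noise. The term $j=0$ proves (b), and shows that the $\mathbf c_i$ are linearly independent.

For (c), let $\mathbf A_W$ be the principal submatrix on $W$, and define
\[
J_\lambda\Big(\sum_iv_i\mathbf c_i\Big)=v_W^\top(I-\lambda\mathbf A_W)^{-1}.
\]
This is a polynomial in $\lambda$ of degree below $n$. Since $v$ vanishes after $W$, triangularity shows that it is the restriction of $v^\top(I-\lambda\mathbf A)^{-1}$ to $W$. The norm bound follows from~\eqref{eq:gram} and Lemma~\ref{lem:quad}. The other claims follow from triangularity and the identity $(I-\lambda\mathbf A_W)^{-1}=I+\lambda\mathbf A_W(I-\lambda\mathbf A_W)^{-1}$.
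\end{proof}

The rest of the argument is deterministic. We assume the conclusions of Lemmas~\ref{lem:window} and~\ref{lem:cont}.

\begin{lemma}\label{lem:progress}
If $\alpha_{t_0:t_1}\ge1/2$, or if $t_1=t_0+1$, then
\[
\big|\hat y_{t_1}[0]-\alpha_{t_0:t_1}\hat y_{t_0}[0]\big|\le\Gamma:=C\gamma\big(\ell^2Tn+\sqrt n/\sigma\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cont}(b) and~\eqref{eq:scale}, every $u$ in the span of the $\mathbf c_i$ with $\|u\|\le C\delta$ satisfies
\begin{equation}\label{eq:u0}
|u[0]|\le C\gamma\sqrt T\,n^{3/2}\le C\gamma Tn .
\end{equation}
For a single step, $\hat y_{t_1}-\alpha_{t_0}\hat y_{t_0}=b\,\mathbf c_{t_0}+u$ with such a $u$, and $|b|\le C/\sigma$. The claim follows in this case.

Now let $\alpha_{t_0:t_1}\ge1/2$. Put $\beta_t=\alpha_{t_0:t}\in[1/2,1]$ and $z_t=\hat y_t/\beta_t$, so that $\|z_t\|\le8$. For $t_0\le s\le t\le t_1$, use Lemma~\ref{lem:window} to fix a representation
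\begin{equation}\label{eq:rep}
z_t=z_s+\sum_{s\le i<t}b^s_{ti}\mathbf c_i+u^s_t,\qquad\|u_t^s\|\le C\delta,\quad u^s_s=0 .
\end{equation}
Here $u^s_t\in\spn(\mathbf c_1,\ldots,\mathbf c_{t-1})$. Let $w_i=b^{t_0}_{t_1i}$ be the final weight of gradient $i$. Compare~\eqref{eq:rep} on $[t_0,t_1)$ with the sum of its instances on $[t_0,s)$, $[s,t)$ and $[t,t_1)$. Lemma~\ref{lem:cont}(b) gives
\begin{equation}\label{eq:commit}
\|w\|\le C/\sigma,\qquad\Big(\sum_{s\le i<t}(w_i-b^s_{ti})^2\Big)^{1/2}\le Cn^{3/2}.
\end{equation}
By~\eqref{eq:u0}, it suffices to bound $|\sum_iw_i\mathbf c_i[0]|$. Split $[t_0,t_1)$ into at most $2T/n$ windows of at most $n$ steps, and fix one window $W$.

\emph{Step 1: residual polynomials.} For $[s,t)\subseteq W$, define recursively
\[
q^s_{ti}(\lambda)=b^s_{ti}+\lambda\sum_{i<j<t}b^s_{tj}\beta_j\,q^s_{ji}(\lambda),\qquad p^s_t(\lambda)=1+\lambda\sum_{s\le i<t}\beta_i\,q^s_{ti}(\lambda).
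\]
Fix $s$, and suppose that a sequence satisfies $X_t=X_s+\sum_{s\le i<t}b^s_{ti}(\varphi_i+\lambda\beta_iX_i)+E_t$ for all $t$. Induction on $t$ gives
\begin{equation}\label{eq:solve}
X_t=p^s_t(\lambda)X_s+\sum_{s\le i<t}q^s_{ti}(\lambda)\,(\varphi_i+\lambda\beta_iE_i)+E_t .
\end{equation}

\emph{Step 2: fresh noise outweighs the stored state.} Choose $M=Cn^{3/2}$, with $C\ge50$, so large that $\|J_\lambda u^s_t\|\le M$ always. Let $\rho=1/(2M\sqrt n)$, which is at most $1/(100n^2)$. For $|\lambda|\le\rho$, put
\[
Z_t=J_\lambda z_t,\qquad V_t=\|Z_t\|+M .
\]
By Lemma~\ref{lem:cont}(c) and~\eqref{eq:scale},
\begin{equation}\label{eq:range}
M\le V_t\le C/\sigma\le C\sqrt k\,M .
\end{equation}
Applying $J_\lambda$ to~\eqref{eq:rep} shows that~\eqref{eq:solve} holds with $X_t=Z_t$, $\varphi_i=\be_i$ and $\|E_t\|\le M$. Abbreviate $p=p^s_t(\lambda)$ and $q=(q^s_{ti}(\lambda))_i$. The vector $Z_s$ is orthogonal to $\be_s,\ldots,\be_{t-1}$, and $\rho\sqrt nM=1/2$. Therefore
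\[
V_t\ge\sqrt{|p|^2\|Z_s\|^2+\|q\|^2}-\tfrac12\|q\|\ge\tfrac12\max\{|p|\,\|Z_s\|,\ \|q\|\}.
\]
The definition of $p$ also gives $|p|M\le M+\|q\|/2\le2V_t$. Hence
\begin{equation}\label{eq:growth}
|p^s_t(\lambda)|\,V_s\le4V_t,\qquad\|q\|\le C/\sigma .
\end{equation}

\emph{Step 3: few polynomials have small roots.} Call $[s,t)$ \emph{unstable} if $p^s_t$ has a root in $|\lambda|\le\rho/8$, and \emph{stable} otherwise. Let $[s,t)$ be unstable. Since $p^s_t(0)=1$, Jensen's formula shows that the mean of $\log|p^s_t|$ on the circle $|\lambda|=\rho$ is at least $\log8$. By~\eqref{eq:growth}, the mean of $\log V_t$ exceeds that of $\log V_s$ by at least $\log2$.

Starting from the left end of $W$, repeatedly cut off the shortest unstable initial interval, as long as one exists. By~\eqref{eq:range}, this happens at most $C\ell$ times. Each interval cut off becomes stable when its last step is removed, and the remainder of $W$ is stable. So $W$ splits into at most $C\ell$ stable intervals and $C\ell$ single steps.

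\emph{Step 4: stable intervals make little progress.} Let $[s,t)$ be stable. On $|\lambda|\le\rho/8$, the polynomial $p^s_t$ has an analytic logarithm that vanishes at $0$. Its real part is at most $C\ell$, by~\eqref{eq:range} and~\eqref{eq:growth}. The Borel--Carath\'eodory inequality gives $|\log p^s_t(\lambda)|\le C\ell|\lambda|/\rho$ for $|\lambda|\le\rho/16$. Since $\gamma\le c_2/(n\ell)^2$, for small $c_2$ we get
\[
|p^s_t(\gamma)-1|\le C\gamma\ell n^2 .
\]
Put $X_i=z_i[0]-1/\beta_s$, so that $|X_s|\le10$. By Lemma~\ref{lem:cont}(a),
\[
\mathbf c_i[0]=\varphi_i+\gamma\beta_iX_i,\qquad|\varphi_i|\le\gamma\delta+2\gamma(\beta_s-\beta_t).
\]
Apply~\eqref{eq:solve} to the signal coordinate of~\eqref{eq:rep}, with $\lambda=\gamma$ and $E_i=u^s_i[0]$. With~\eqref{eq:growth}, this gives
\[
\Big|\sum_{s\le i<t}b^s_{ti}\mathbf c_i[0]\Big|=|X_t-X_s-E_t|\le C\gamma\ell n^2+C\gamma\frac{\sqrt n}{\sigma}\big(\delta+\beta_s-\beta_t\big).
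\]
Here $\delta\sqrt n/\sigma\le n^2$. By~\eqref{eq:commit}, replacing $b^s_{ti}$ with $w_i$ changes the sum by at most $C\gamma n^2$. Hence
\[
\Big|\sum_{s\le i<t}w_i\mathbf c_i[0]\Big|\le C\gamma\Big(\ell n^2+(\beta_s-\beta_t)\frac{\sqrt n}\sigma\Big).
\]

\emph{Step 5: summation.} Over all windows there are at most $C\ell T/n$ stable intervals, and their differences $\beta_s-\beta_t$ sum to at most $1/2$. They contribute at most $C\gamma(\ell^2Tn+\sqrt n/\sigma)$. There are also at most $C\ell T/n$ single steps. By Cauchy--Schwarz, \eqref{eq:commit} and $k\le T$, these contribute at most
\[
C\gamma\sqrt{\ell T/n}\,/\sigma\le C\gamma n\sqrt{\ell Tk}\le C\gamma\ell^2Tn.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $t$, let $s$ be the earliest time with $\alpha_{s:t}\ge1/2$. If $s=1$, Lemma~\ref{lem:progress} gives $|\hat y_t[0]|\le\Gamma$. Otherwise, applying it to $[s,t)$ and to step $s-1$ gives
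$|\hat y_t[0]|\le2\Gamma+\tfrac12|\hat y_{s-1}[0]|$. By induction, $|\hat y_t[0]|\le4\Gamma$ for all $t$.

Choose $c_2$ so that $4\Gamma\le1/4$. Then $y_t[0]\le1/2$ for all $t$, so every convex combination $x$ of the iterates has $f(x)\ge\gamma/8$. This is the stated bound, because $n\le2(k\sigma^2)^{-1/3}$. It holds with probability at least $0.9$ over $U$, the noise and the maps $\Phi_t$. Averaging gives a fixed $U$ with the same guarantee.
\end{proof}

\subsection{The tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption $\sigma\ge k^{1/4}T^{-3/2}$ gives
\[
\sqrt k/T^2\le(k\sigma^2)^{1/3}/T\le k^{1/6}\sigma^{4/3}.
\]
For the upper bound, apply Theorem~\ref{thm:upper} with $\kappa=\lceil Ck\log T\rceil$, which uses at most $d/k$ bits. If $\kappa>T^2$, then $T$ is bounded and the claim is trivial.

For the lower bound, first take $H=\lambda\be_1\be_1^\top$ with $\lambda=\sigma/(10\sqrt T)$, noise of variance $\sigma^2$ along $\be_1$, and $x^*=\pm\be_1$. The two transcripts have Kullback--Leibler divergence $0.02$. By Pinsker's inequality, on one of the two problems the error is at least $\lambda/2$ with probability at least $0.45$. This gives the first term. Theorem~\ref{thm:lower} gives the second term when $k\sigma^2\le1$. When $k\sigma^2>1$, the second term is at most the first.
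\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
If $B\le N^{3/4}/\sqrt k$, then $T^2\ge k\sqrt N$. With $\sigma^2=T/N$, Theorem~\ref{thm:main} applies and both of its terms are at most $N^{-1/2}$.

For the converse, let $k'=\min\{k,T\}$ and $A'=CA\log^2N$. Since $T\ge N^{1/4}$, we have $k'\ge\sqrt k$ and $k'\sigma^2\ge T^{-3}$. Note also that $\sqrt N\le N^{3/4}/\sqrt k$.

If $k'\sigma^2>1$, apply Theorem~\ref{thm:lower} with $k'$ and the smaller noise variance $1/k'$. It gives $1/T\le A'N^{-1/2}$, that is, $B\le A'\sqrt N$.

Otherwise apply the theorem with $k'$ and $\sigma$. One of the two terms in its minimum must be at most $CAN^{-1/2}$. If it is the first, then $T^2\ge k'\sqrt N/A'^3$. This gives $B\le A'^{3/2}N^{3/4}/\sqrt k$ when $k'=k$, and $B\le A'^3\sqrt N$ when $k'=T$. If it is the second, then $\sqrt k\le k'\le A'^6$, because $\sigma^{4/3}\ge N^{-1/2}$. The claim then follows from $B\le N^{3/4}$.
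\end{proof}

\section{Conclusion}

Slice sums can compress momentum as well as second moments. The price is a square-root loss in batch size, and no other use of the same state does better by more than logarithmic factors.

The results assume a bounded domain, a dimension polynomially larger than the number of steps, and update directions that do not read the weights. Two questions remain open in this setting. First, the lower bound covers all smooth convex problems, but the matching algorithm is analyzed only for quadratics of small trace. Second, the bounds do not match for $\sigma<k^{1/4}T^{-3/2}$, a range that lies beyond the critical batch size. We have not tested the algorithm experimentally.

\end{document}
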